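# A Short Proof of the Asymptotics of Effective Regularization and Noise Overfitting for Power-Law Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

In the eigenlearning description of kernel ridge regression, the test risk on pure noise is determined by an effective regularization $\kappa$ and an overfitting coefficient $\mathcal E_0$. Kim [3] found the asymptotics of both for eigenvalues $Ci^{-\alpha}$ and ridge $n^{-a}$, using a separate argument in each of three regimes.

We give a single argument for all three. After a change of variable, the equation for $\kappa$ becomes $1\le u+tu^\alpha\le 1+1/n$, where $t$ is an explicit rescaling of the ridge. This inequality determines $\kappa$ and $\mathcal E_0$ to relative error $O(1/n)$, uniformly over all ridge values. No preliminary bounds on $\kappa$, arguments by contradiction or limit points are needed. We also correct a normalization slip in the critical constant.

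## 1 Introduction

### 1.1 Motivation and Background

A predictor that fits noisy labels closely may still perform well on new data. For kernel ridge regression (KRR), the eigenlearning equations [6] estimate the cost of fitting noise by a factor $\mathcal E_0\ge1$ that multiplies the noise variance. In the terminology of [4], overfitting is **benign** if this factor tends to $1$, **tempered** if it tends to a larger finite value, and **catastrophic** if it diverges.

The main result of Kim [3, Theorems 4.1 and 4.2] concerns the spectrum $\lambda_i=Ci^{-\alpha}$ with ridge $\delta=n^{-a}$. It places the boundary between benign and tempered behavior at $a=\alpha-1$, and gives exact constants below, at and above that boundary. Most of the proof is spent locating the implicitly defined quantity $\kappa$, one regime at a time. We show that this work can be avoided.

### 1.2 Main Contributions

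1. **One proof for all regimes.** We prove both theorems, with all their constants, from one two-sided inequality. The only outside result is Euler's integral, which serves only to write a constant in closed form.
2. **Finite-sample bounds.** The inequality holds for every $n\ge1$ and $\delta\ge0$, so explicit error terms come at no extra cost.
3. **Other spectra.** The same argument gives the upper bounds of [3] for spectra majorized by a power law. It also covers $\lambda_i\sim Ci^{-\alpha}$.

### 1.3 Relation to Prior Work

The three-regime statement is due to Kim [3], and his is the only proof of the whole statement that we know. Several parts are older. Cui et al. [2] studied the exponents and crossovers for a polynomially decaying ridge. Mallinar et al. [4] proved that $\mathcal E_0\to\alpha$ at zero ridge, and remarked that the cancellation in their calculation points to an easier derivation. Ridges on the critical scale were treated by Cheng and Montanari [1], who allow regularly varying spectra and also control the random risk, and by Wang, Sonthalia and Hu [8].

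The closest idea to ours is in Simon et al. [7], who express the risk for power-law spectra through the ratio $\delta/(n\kappa)$. The same ratio appears in [1], and our quantity $1-v$ below is its continuum counterpart. Replacing spectral sums by integrals is standard in this literature, and our comparison is the one in [3, Appendix A], proved again here. We claim none of these ingredients. Our contribution is the step from a prescribed $\delta$ to $\kappa$, carried out once for all ridge values in (A.4) and (A.5).

### 1.4 Organization of the Paper

Section 2 fixes notation. Section 3 states the main results and compares the two proofs. Section 4 treats other spectra, and Section 5 concludes. Appendices A and B contain the complete proof of the main results. Appendix C proves the extensions.

## 2 Preliminaries

### 2.1 The Eigenlearning Equations

Let $n\ge1$ be the sample size and $\delta\ge0$ the ridge added to the kernel matrix. Let $\lambda_i\ge0$ be summable eigenvalues, with infinitely many positive if $\delta=0$. The **effective regularization** $\kappa>0$ and the **learnabilities** $\mathcal L_i$ are defined by

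$$
n=\sum_{i\ge1}\mathcal L_i+\frac{\delta}{\kappa},\qquad \mathcal L_i=\frac{\lambda_i}{\lambda_i+\kappa}. \tag{2.1}
$$

The right side of the first equation decreases continuously and strictly from $\infty$ to $0$ as $\kappa$ increases, so there is exactly one solution. The **noise overfitting coefficient** is

$$
\mathcal E_0=\frac{n}{n-\sum_{i\ge1}\mathcal L_i^2}. \tag{2.2}
$$

As in [3], the theorems are statements about these deterministic quantities. The Gaussian design assumption is needed to interpret them as test risk, but it plays no part in the proofs.

### 2.2 Notation and the Rescaled Ridge

Fix $C>0$ and $\alpha>1$, and put

$$
f(x)=\frac1{1+x^\alpha},\qquad A=\int_0^\infty f(x)\,dx=\frac{\pi}{\alpha\sin(\pi/\alpha)},\qquad \beta=\frac{\alpha-1}{\alpha}.
$$

The closed form for $A$ follows from Euler's integral $\int_0^\infty y^{p-1}(1+y)^{-1}dy=\pi/\sin(\pi p)$, valid for $0<p<1$ [5], on taking $y=x^\alpha$ and $p=1/\alpha$.

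Define the **rescaled ridge** $t\ge0$ and the number $v\in(0,1]$ by

$$
t=\frac{\delta\,n^{\alpha-1}}{CA^\alpha},\qquad v+tv^\alpha=1. \tag{2.3}
$$

The function $x+tx^\alpha$ increases continuously and strictly from $0$ to $1+t$ on $[0,1]$, so $v$ exists and is unique. Neither $t$ nor $v$ involves $\kappa$.

## 3 Asymptotic Analysis for Power-Law Spectra

Let $c_*$ be the unique positive solution of

$$
Ac_*^{-1/\alpha}+\frac1{Cc_*}=1. \tag{3.1}
$$

### Asymptotics of $\kappa$ and $\mathcal E_0$

**Theorem 3.1 (Asymptotics of $\kappa$).** *Suppose that $\lambda_i=Ci^{-\alpha}$ and $\delta=n^{-a}$ with $a>0$. As $n\to\infty$,*

$$
\kappa\sim\begin{cases}CA^\alpha n^{-\alpha},&a>\alpha-1,\\ n^{-a-1},&a<\alpha-1,\\ Cc_*n^{-\alpha},&a=\alpha-1.\end{cases}
$$

**Theorem 3.2 (Asymptotics of $\mathcal E_0$).** *In the same setting,*

$$
\mathcal E_0\to\begin{cases}\alpha,&a>\alpha-1,\\ 1,&a<\alpha-1,\\ \bigl(1-\beta Ac_*^{-1/\alpha}\bigr)^{-1},&a=\alpha-1.\end{cases}
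$$

*The last limit lies strictly between $1$ and $\alpha$.*

Both theorems are read off from the following estimate.

**Proposition 3.3 (Bounds for every ridge).** *Suppose that $\lambda_i=Ci^{-\alpha}$. For every $n\ge1$ and $\delta\ge0$,*

$$
C\left(\frac{A}{(n+1)v}\right)^{\alpha}\le\kappa\le C\left(\frac{A}{nv}\right)^{\alpha},
\qquad
\left|\frac1{\mathcal E_0}-(1-\beta v)\right|\le\frac1n .
$$

*Proof idea.* Write $\kappa=C(A/(nu))^\alpha$. The sum in (2.1) is then within $1$ of $nu$, and the ridge term is exactly $ntu^\alpha$. So $u$ solves the equation for $v$ up to an error of $1/n$. Since $x+tx^\alpha$ grows at least in proportion to $x$, the relative error in $u$ is also at most $1/n$, whatever the value of $t$. The full proof is in Appendix A, and Appendix B deduces the theorems.

**Remark 3.4 (The critical constant).** Equation (3.1) is equation (4.5) of [3]. The statement of Theorem 4.1 there instead defines the constant by $AC^{1/\alpha}c^{-1/\alpha}+1/c=1$, whose root is $Cc_*$. The two definitions agree when $C=1$. Otherwise the printed statement counts the factor $C$ twice and must be corrected as above. Indeed, the printed root tends to $1$ as $C\to0$, which would give $\lim n^\alpha\kappa<1$ for small $C$. But (2.1) forces $\kappa\ge\delta/n=n^{-\alpha}$.

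### Discussion

Both proofs begin by comparing two sums with integrals. The remaining steps compare as follows.

| Task | Proof in [3] | Present proof |
|---|---|---|
| Evaluate $\int f^2$ | Quoted | Proved by one derivative, (A.1) |
| Find the order of $\kappa$ | An additional counting bound and three arguments by contradiction | Not needed |
| Find the constant in $\kappa$ | One argument per regime, two of them by limit points | One line, (A.5) |
| Find $\mathcal E_0$ | Three computations | One identity, (A.6) |
| Show that the critical limit is finite | A separate check | Immediate from $v\le1$ |

The saving comes from bounding the ratio $u/v$. That bound stays informative when $v\to0$, so we never have to decide which term of (2.1) dominates. The regimes enter only after all estimates are finished, as the cases $t\to0$, $t\to\infty$ and $t$ constant.

## 4 Spectra Majorized by or Asymptotic to a Power Law

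The next two results are not used in the main proof.

**Corollary 4.1 (Majorized spectra).** *Suppose that $0\le\lambda_i\le Ci^{-\alpha}$ and $\delta=n^{-a}$ with $a>0$.*

- *If $a<\alpha-1$, then $\kappa\sim n^{-a-1}$ and $\mathcal E_0\to1$.*
- *If $a\ge\alpha-1$, then $\kappa=O(n^{-\alpha})$ and $\mathcal E_0=O(n^{a+1-\alpha})$.*

This contains Lemma 6.1 and Theorem 6.2 of [3]. In the first case only $\mathcal E_0=O(1)$ is stated there, although the limit can also be extracted from that paper's Appendix D.

**Corollary 4.2 (Asymptotic power laws).** *Theorems 3.1 and 3.2 remain true if $\lambda_i\sim Ci^{-\alpha}$.*

*Proof idea.* Majorization preserves the inequality $u\ge v$, and asymptotic equivalence preserves the limit $u/v\to1$. Appendix C gives the details.

## 5 Conclusion

For a power-law spectrum, $\kappa$ and $\mathcal E_0$ are determined up to relative error $O(1/n)$ by the root of $v+tv^\alpha=1$. As the rescaled ridge $t$ increases from $0$ to $\infty$, the overfitting factor $1/(1-\beta v)$ decreases from $\alpha$ to $1$. The three regimes of [3] are the two ends of this curve and one interior point.

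## A Proof of Proposition 3.3

**The two sums.** We have $(xf)'=\alpha f^2-(\alpha-1)f$, and $xf(x)$ vanishes at $0$ and at $\infty$. Hence

$$
\int_0^\infty f^2=\beta A. \tag{A.1}
$$

Let $g\ge0$ be decreasing and integrable on $[0,\infty)$ with $g(0)=1$, and let $h>0$. Its lower and upper Riemann sums give

$$
\sum_{i\ge1}g(ih)\le\frac1h\int_0^\infty g\le1+\sum_{i\ge1}g(ih). \tag{A.2}
$$

Define $u>0$ by $\kappa=C(A/(nu))^\alpha$, and take $h=A/(nu)$. Then $\mathcal L_i=f(ih)$ and $\delta/\kappa=ntu^\alpha$. Applying (A.2) to $f$ and $f^2$ yields

$$
0\le u-\frac1n\sum_i\mathcal L_i\le\frac1n,\qquad 0\le\beta u-\frac1n\sum_i\mathcal L_i^2\le\frac1n. \tag{A.3}
$$

**The bound on $\kappa$.** By (2.1), $\frac1n\sum_i\mathcal L_i=1-tu^\alpha$. The first part of (A.3) therefore reads

$$
1\le u+tu^\alpha\le1+\frac1n. \tag{A.4}
$$

The left inequality gives $u\ge v$. Since $1/v=1+tv^{\alpha-1}$, it follows that

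$$
1\le\frac uv=u\,(1+tv^{\alpha-1})\le u\,(1+tu^{\alpha-1})\le1+\frac1n. \tag{A.5}
$$

Thus $nv\le nu\le(n+1)v$, which is the stated bound on $\kappa$.

**The bound on $\mathcal E_0$.** By (2.2),

$$
\frac1{\mathcal E_0}-(1-\beta v)=\Bigl(\beta u-\frac1n\sum_i\mathcal L_i^2\Bigr)-\beta(u-v). \tag{A.6}
$$

The bracket lies in $[0,1/n]$ by (A.3). So does $\beta(u-v)$, by (A.5) and $\beta v\le1$. Their difference has absolute value at most $1/n$. $\square$

## B Derivation of Theorems 3.1 and 3.2

Since $tv^\alpha=1-v$ and $1-\beta v\ge1/\alpha$, Proposition 3.3 gives

$$
\kappa\sim\bar\kappa:=C\left(\frac A{nv}\right)^\alpha=\frac{\delta}{n(1-v)},\qquad \mathcal E_0\sim\frac1{1-\beta v}. \tag{B.1}
$$

It remains to evaluate $v$. Here $t=n^{\alpha-1-a}/(CA^\alpha)$, and (2.3) shows that $1-t\le v\le t^{-1/\alpha}$.

- **If $a>\alpha-1$,** then $t\to0$ and $v\to1$. So $\bar\kappa\sim CA^\alpha n^{-\alpha}$ and $\mathcal E_0\to1/(1-\beta)=\alpha$.
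- **If $a<\alpha-1$,** then $t\to\infty$ and $v\to0$. So $\bar\kappa\sim\delta/n=n^{-a-1}$ and $\mathcal E_0\to1$.
- **If $a=\alpha-1$,** then $t=1/(CA^\alpha)$, and (3.1) says that $v=Ac_*^{-1/\alpha}$. So $\bar\kappa=Cc_*n^{-\alpha}$ and $\mathcal E_0\to(1-\beta Ac_*^{-1/\alpha})^{-1}$. This limit lies in $(1,\alpha)$ because $0<v<1$. $\square$

## C Proofs of Corollaries 4.1 and 4.2

Define $u$ and $h$ from $\kappa$ as in Appendix A. The identity $\frac1n\sum_i\mathcal L_i=1-tu^\alpha$ holds for any spectrum.

**Corollary 4.1.** Now $\mathcal L_i\le f(ih)$, so $\sum_i\mathcal L_i\le nu$ by (A.2). Hence $u+tu^\alpha\ge1$, which gives $u\ge v$ and $\kappa\le\bar\kappa$. From (2.1) and $\mathcal L_i^2\le\mathcal L_i$ we obtain, as in [3, (6.1)],

$$
\frac\delta n\le\kappa\le\bar\kappa,\qquad 1\le\mathcal E_0\le\frac{n}{n-\sum_i\mathcal L_i}=\frac{n\kappa}{\delta}\le n^{a+1}\bar\kappa .
$$

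The asymptotics of $\bar\kappa$ from Appendix B give all the claims. $\square$

**Corollary 4.2.** Fix $\varepsilon\in(0,1)$, and choose $m$ so that $(1-\varepsilon)^\alpha\le\lambda_ii^\alpha/C\le(1+\varepsilon)^\alpha$ for all $i>m$. For these $i$,

$$
f\Bigl(\frac{ih}{1-\varepsilon}\Bigr)\le\mathcal L_i\le f\Bigl(\frac{ih}{1+\varepsilon}\Bigr).
$$

The first $m$ terms of each sum lie in $[0,1]$, so (A.2) gives

$$
\Bigl|u-\frac1n\sum_i\mathcal L_i\Bigr|\le\varepsilon u+\frac{m+1}n,\qquad
\Bigl|\beta u-\frac1n\sum_i\mathcal L_i^2\Bigr|\le\varepsilon u+\frac{m+1}n .
$$

The first inequality and $\sum_i\mathcal L_i\le n$ show that $u$ is bounded. Since $\varepsilon$ is arbitrary, both left sides tend to $0$. In particular, $u+tu^\alpha\to1$.

The ratio $u/v=u(1+tv^{\alpha-1})$ lies between $1$ and $u(1+tu^{\alpha-1})$, whether $u\ge v$ or $u\le v$. Hence $u/v\to1$. Together with (A.6) this gives (B.1), and the rest of Appendix B applies unchanged. $\square$
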